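# Instance-Optimal Learning of Equilibrium Prices in Markets with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that allocates scarce items has to learn who should receive what, and also prices at which nobody wants something else. Jagadeesan, Wei, Wang, Jordan and Steinhardt showed that a matching market with $n$ agents and welfare gap $\Delta$ can be learned from bandit feedback with cumulative instability $\mathcal O(n^5\log(nT)/\Delta^2)$, and left the optimal instance-dependent rate open. We determine this rate, including its leading constant. Under Gaussian noise of variance $\eta^2$ it is $2\eta^2H\log T$, where $H$ is the smallest sum of reciprocal slacks over all equilibrium prices. It is attained by an optimistic allocation rule whose prices are Lagrange multipliers of the allocation program, for arbitrary capacities and demands. In the worst case $H$ has order exactly $n^2\log n/\Delta$, and we give a finite-time bound of that order. The same analysis replaces a linear factor by a logarithmic one in the classical regret bound of combinatorial UCB for bipartite allocations.

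## 1 Introduction

Platforms for lodging, labor and transport assign limited resources to users whose preferences they discover through noisy feedback. A good assignment is not sufficient for such a platform. If the prices make another option more attractive, users have a reason to abandon what they were given. The platform therefore aims for an *equilibrium*, and it can be judged by the total *instability* that it accumulates while learning.

Jagadeesan et al. [2] formalized this problem for matching with transfers and determined its minimax rate up to logarithmic factors. For a fixed market of $n$ agents whose best matching beats all others by $\Delta$, they obtained instability $\mathcal O(n^5\log(nT)/\Delta^2)$. The optimal instance-dependent rate was left open, and to our knowledge it has remained so. We settle it here, both in their model and in markets with general capacity and demand constraints.

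**Main Challenges:** The first challenge is that there is a continuum of correct answers. A market typically has a whole polytope of equilibrium prices, and the exploration needed to certify a price vector depends on which one is chosen. The usual lower bounds consider alternative markets with a different optimal allocation. Here an alternative matters as soon as it invalidates the chosen prices.

The second challenge is that explorations are coupled. Giving a user a new item may displace a long chain of other users. Standard analyses of optimism divide the gap of an allocation among its pairs, and lose a factor equal to the size of the allocation.

**Optimistic Allocations with Cautious Prices:** Our starting point is the approach of Erginbas, Phade and Ramchandran [1]. They solve the allocation problem for an optimistic estimate of the rewards, use total unimodularity to treat it as a linear program, and read its Lagrange multipliers as prices. We use these multipliers in the analysis as well. They assign every user-item pair a *slack*, and the slacks of an allocation add up to at most its regret. Each pair then behaves like an ordinary arm whose gap is its slack, and we are free to choose the multipliers that make these arms easiest to learn.

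**Our contributions:**

- We prove that every consistent policy has instability at least $(2\eta^2H-o(1))\log T$, and give an algorithm that attains this constant by solving two linear programs per round.
- For $N$ users, $M$ items and any capacities and demands, we show that $H\le 8NM\log(1+\min\{N,M\})/\Delta$. This is tight up to a constant factor, and we prove a finite-time bound of the same order.
- For the model of [2], we obtain instability $\mathcal O(n^2\log n\cdot\log(nT)/\Delta+n^2)$ and an asymptotic lower bound of matching order.

**Related work:**

- **Learning Stable Prices:** Optimistic dual prices appear in [1], [2] and [3]. The guarantees of [1] and [3] grow polynomially in $T$ and allow time-varying constraints. The logarithmic bound of [2] comes from choosing a dual solution that tolerates estimation errors, and our pricing rule serves the same purpose. Markets without transfers are studied in [14], and exact regret frontiers for serial dictatorships in [15].

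- **Combinatorial Semi-Bandits:** Our allocation rule is CUCB [4]. For allocations of up to $K$ pairs, its standard regret bound is $\mathcal O(KNM\log T/\Delta)$, which is tight over general action sets [5]. The factor $K$ disappears for matroids [6]. Other algorithms reduce it to a polylogarithm when rewards are independent across arms [7, 8]. We obtain a single logarithm for CUCB itself, without that independence. Our pricing matrix adapts the adjusted weights in the stopping rule of CLUCB [9].

- **Asymptotic Optimality:** We use the change of measure of Lai and Robbins [10]. As in identification with several correct answers [13], the alternatives depend on the answer that the policy favors. In structured bandits, optimal constants are usually reached by tracking an exploration program [11], and optimism can be far from optimal [12]. For equilibrium learning, we show that optimism is exactly optimal.

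## 2 Problem setting

We write $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. A user-item pair is denoted by $e=(u,i)$. We identify a zero-one matrix with the set of pairs where it equals one.

There are $N$ users with integer demands $d_u\ge1$ and $M$ items with integer capacities $c_i\ge1$. The feasible allocations are

$$\mathcal X=\{X\in\{0,1\}^{N\times M}: X\mathbf 1\le d,\ X^{\mathsf T}\mathbf 1\le c\},$$

and $K$ is the largest number of pairs in one of them. The unknown mean rewards form a matrix $\Theta^*\in\mathbb R^{N\times M}$. We let $X^*$ be an optimal allocation, and write $r(X)=\langle X^*-X,\Theta^*\rangle$ for the welfare loss of $X$.

### 2.1 Optimal allocations and their prices

For a reward matrix $\Theta$ with rows $\theta_u$ and item prices $\lambda\ge0$, the dual function is

$$g(\lambda;\Theta)=\lambda^{\mathsf T}c+\sum_u\max\{x^{\mathsf T}(\theta_u-\lambda): x\in\{0,1\}^M,\ x^{\mathsf T}\mathbf 1\le d_u\}.$$

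A user or item is *saturated* in $X$ if its constraint holds with equality. A *certificate* for $X$ under $\Theta$ is a vector $y=(\mu,\lambda)\ge0$ that vanishes on unsaturated users and items and satisfies

$$\mu_u+\lambda_i\le\theta_{ui}\ \text{ for }(u,i)\in X,\qquad \mu_u+\lambda_i\ge\theta_{ui}\ \text{ for }(u,i)\notin X.$$

The constraints defining $\mathcal X$ are totally unimodular [1, 16]. Linear programming duality therefore gives two facts for every $\Theta$. First,

$$\max_{X\in\mathcal X}\langle X,\Theta\rangle=\min_{\lambda\ge0}g(\lambda;\Theta).\tag{1}$$

Second, an allocation is optimal if and only if it has a certificate.

Let $\mathcal Y$ be the set of certificates for $X^*$ under $\Theta^*$. It is compact, because every saturated user or item belongs to a pair of $X^*$. The *slack* of $e=(u,i)$ at $y$ is $s_e(y)=\mu_u+\lambda_i-\theta^*_{ui}$. Our results are stated in terms of

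$$H=\min_{y\in\mathcal Y}\ \sum_{e\notin X^*}\frac1{s_e(y)},\tag{2}$$

where $1/0=\infty$.

### 2.2 Measuring instability

The *instability* of an allocation $X$ at prices $\lambda\ge0$ is its duality gap

$$I(X,\lambda;\Theta)=g(\lambda;\Theta)-\langle X,\Theta\rangle.$$

This is the total surplus that users would gain by switching to their favorite bundles, plus the price $\lambda^{\mathsf T}(c-X^{\mathsf T}\mathbf 1)$ of the unsold capacity. It vanishes exactly at Walrasian equilibria. By (1), $I(X,\lambda;\Theta^*)\ge r(X)$. Section 3.1 treats the Subset Instability of [2].

### 2.3 Problem formulation

In round $t$, the provider chooses $X_t\in\mathcal X$ and $\lambda_t\ge0$ from its past observations. It then observes a reward for each pair in $X_t$. With $r_t=r(X_t)$ and $I_t=I(X_t,\lambda_t;\Theta^*)$, the welfare regret and the cumulative instability are

$$\mathcal R(T)=\sum_{t\le T}r_t,\qquad \mathcal I(T)=\sum_{t\le T}I_t\ \ge\ \mathcal R(T).$$

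The provider starts with one observation of every pair. Collecting these takes $\max\{N,M\}$ rounds and adds a cost that does not depend on $T$.

A policy is *consistent* if, for every mean reward matrix and all $\epsilon,a>0$, the expected number of rounds $t\le T$ with $I_t>\epsilon$ is $o(T^a)$. For problems with finitely many actions, this is the usual requirement of [10].

## 3 Methodology

We work under two assumptions.

**Assumption 1.** *The reward matrices of different rounds are independent and identically distributed. Entry $e$ is $\eta$-sub-Gaussian with mean $\theta^*_e$. Entries of the same round may be dependent.*

**Assumption 2.** *The optimal allocation is unique, so $\Delta=\min_{X\ne X^*}r(X)>0$.*

The provider does not know $\Delta$. Let $n_{t,e}\in[t]$ be the number of observations of $e$ available before round $t$, and let $\widehat\theta_{t,e}$ be their average. With $\ell_t=1+\log(NMt)$, define

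$$\beta_t=2\eta^2(\ell_t+4\log\ell_t),\qquad w_{t,e}=\sqrt{\frac{\beta_t}{n_{t,e}}},\qquad \xi_{t,e}=2\eta\sqrt{\frac{\log n_{t,e}}{n_{t,e}}}.$$

> **Algorithm 1: Optimistic Allocations with Cautious Prices**
>
> **Require:** a nonincreasing sequence $\gamma_t\in(0,1]$.
>
> For $t=1,2,\dots$
>
> 1. Form the optimistic matrix $U_t$ with entries $U_{t,e}=\widehat\theta_{t,e}+(1+\gamma_t)w_{t,e}$.
> 2. Choose $X_t\in\arg\max_{X\in\mathcal X}\langle X,U_t\rangle$.
> 3. Form the cautious matrix $\widetilde\Theta_t$, with entries $\widehat\theta_{t,e}-\xi_{t,e}$ on $X_t$ and $\widehat\theta_{t,e}+w_{t,e}$ elsewhere.
> 4. Choose $\lambda_t\in\arg\min_{\lambda\ge0}g(\lambda;\widetilde\Theta_t)$.
> 5. Offer $X_t$ at prices $\lambda_t$ and record the rewards.

The cautious matrix understates what users hold and overstates what they might prefer. The margin $\gamma_t$ makes the algorithm explore slightly more than this matrix requires, so that exact equilibrium prices eventually become available. The discount $\xi_{t,e}$ depends only on the pair's own count. It therefore tends to zero even for pairs that are explored only logarithmically often.

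Our first result shows that a single certificate can give nearly all pairs a substantial slack. Let

$$\overline H=\frac{8NM\log(1+\min\{N,M\})}{\Delta}.$$

**Lemma 1.** *Under Assumption 2, there is $y^\circ\in\mathcal Y$ with*

$$\sum_{e\notin X^*}\frac1{|s_e(y^\circ)|}\le\overline H\qquad\text{and}\qquad\sum_{e\in X^*}\frac1{|s_e(y^\circ)|}\le\overline H.$$

*In particular, $H\le\overline H$.*

This leads to the following finite-time guarantee, in which $\mathcal O$ hides absolute constants.

**Theorem 1 (Finite-time bounds).** *Under Assumption 1, Algorithm 1 is consistent and satisfies $\mathbb E\,\mathcal I(T)\le8\sqrt{\beta_TKNMT}+\mathcal O(\eta NM)$. If Assumption 2 also holds, then*

$$\mathbb E\,\mathcal R(T)\le36\beta_TH+\mathcal O(\eta NM),\qquad \mathbb E\,\mathcal I(T)\le\beta_T\Big(60H+\frac{48\overline H}{\gamma_T}\Big)+\mathcal O(\eta NM).$$

With $\gamma_t\equiv1$, both quantities are $\mathcal O(\eta^2\overline H\,\ell_T+\eta NM)$. Letting the margin vanish gives the exact constant.

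**Theorem 2 (Exact rate).** *Under Assumptions 1 and 2, if $\gamma_t\to0$ and $\gamma_t\ge t^{-1/3}$, then Algorithm 1 satisfies*

$$\lim_{T\to\infty}\frac{\mathcal I(T)}{\log T}=\lim_{T\to\infty}\frac{\mathcal R(T)}{\log T}=2\eta^2H,$$

*both almost surely and in expectation.*

**Theorem 3 (Lower bound).** *Suppose that all rewards are independent Gaussians of variance $\eta^2$. For every consistent policy and every $\Theta^*$ satisfying Assumption 2,*

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal I(T)}{\log T}\ \ge\ \liminf_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{\log T}\ \ge\ 2\eta^2H.$$

### 3.1 Two-sided matching with transfers

In the model of [2], all demands and capacities equal one, and items are agents with preferences of their own. Matching $e=(u,i)$ gives mean utility $a_e$ to $u$ and $b_e$ to $i$. Both are observed with independent 1-sub-Gaussian noise.

The platform chooses a payment $\tau_e$ from $u$ to $i$ for each matched pair. The payoffs are $q_u=a_e-\tau_e$ and $q_i=b_e+\tau_e$, and unmatched agents receive zero. With $\theta^*_e=a_e+b_e$, the *Subset Instability* of the outcome is

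$$\max_{S,\,X'}\Big\{\langle X',\Theta^*\rangle-\sum_{v\in S}q_v\Big\},$$

where $S$ ranges over sets of agents and $X'$ over matchings within $S$.

We run Algorithm 1 on the summed rewards with $\eta^2=2$, and use the payments

$$\tau_{t,e}=\lambda_{t,i}-\widehat b_{t,e}+\xi_{t,e}/2,\tag{3}$$

where $\widehat b_{t,e}$ is the empirical mean for $b_e$.

**Theorem 4 (Optimal Subset Instability).** *With the payments (3), Theorems 1, 2 and 3 hold for Subset Instability with $\eta^2=2$. Under standard Gaussian noise, the optimal rate is thus $4H\log T$.*

*Suppose further that there are $n=N+M$ agents and that utilities are known to lie in $[-1,1]$. Then $\gamma_t\equiv1$ gives, including initialization,*

$$\mathbb E\,\mathcal I(T)=\mathcal O\Big(\frac{n^2\log n\cdot\log(nT)}{\Delta}+n^2\Big).$$

*For every even $n\ge4$ and $0<\Delta\le1/2$, there is such a market with gap $\Delta$ on which every consistent policy has $\liminf_T\mathbb E\,\mathcal I(T)/\log T=\Omega(n^2\log n/\Delta)$ under standard Gaussian noise.*

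## 4 Examples

**One user:** Let $N=1$, $d_1=1$ and $\theta^*_1>\theta^*_2\ge\dots\ge\theta^*_M>0$. The best certificate has $\mu_1=\theta^*_1$ and $\lambda=0$, so $H=\sum_{i>1}1/(\theta^*_1-\theta^*_i)$. This recovers the Lai–Robbins constant.

**A hardest market:** Let $M\ge2$ and $N=cM$, and give every item capacity $c$. There are $c$ unit-demand users of each type $j\in[M]$. A user of type $j$ values items $i\ge j$ at $\Delta$ and the other items at zero. The only way to give every user the value $\Delta$ is to assign item $j$ to type $j$, so the gap is $\Delta$.

Every certificate has $\lambda\in[0,\Delta]^M$ and $\mu_u+\lambda_j\le\Delta$ for users $u$ of type $j$. Hence $0\le s_{u,j+k}\le\lambda_{j+k}-\lambda_j$. For fixed $k$, these $M-k$ differences sum to at most $k\Delta$. By Cauchy–Schwarz,

$$H\ge c\sum_{k=1}^{M-1}\frac{(M-k)^2}{k\Delta}\ge\frac{NM}{4\Delta}\sum_{k\le M/2}\frac1k\ge\frac{NM\log(1+M)}{8\Delta}=\frac{\overline H}{64}.\tag{4}$$

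The logarithm in Lemma 1 is therefore necessary.

**Prices can be harder to learn than allocations:** Let $N=M\ge3$ with unit demands and capacities, and let $\Delta\le1/M$. Set $\theta^*_{uu}=1$ and $\theta^*_{u,u+1}=1-\Delta/M$ cyclically, with zeros elsewhere. The $M$ slacks of the shifted matching sum to at most $\Delta$ by (5) below, so $H\ge M^2/\Delta$.

All other suboptimal matchings lose at least one. For independent rewards, the per-arm bound of [7] therefore gives welfare regret $\mathcal O(\eta^2M\log^2M\cdot\log T/\Delta)$ asymptotically. Requiring equilibrium prices raises the cost of learning by a factor of order at least $M/\log^2M$.

## 5 Conclusion and future directions

We have determined the instance-dependent cost of learning an equilibrium in a fixed market with a unique optimal allocation. It is the Lai–Robbins expression with gaps replaced by slacks, evaluated at the most favorable equilibrium prices. Optimism attains it without solving (2). Our lower bound changes one mean at a time, so it does not cover a provider who knows that $\Theta^*$ has low rank. The exact constant in that case remains open, as does its counterpart for time-varying constraints.

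## A Proofs for Certificates

Let $m_e(T)=n_{T+1,e}-1$ be the number of rounds up to $T$ in which $e$ is allocated.

**Lemma 2.** *For every $y\in\mathcal Y$ and $X\in\mathcal X$,*

$$r(X)\ge\sum_{e\in X\triangle X^*}|s_e(y)|.\tag{5}$$

*Consequently, if $H<\infty$, every policy satisfies*

$$\sum_{e\notin X^*}\sqrt{m_e(T)}\le\sqrt{H\,\mathcal R(T)}.\tag{6}$$

*Proof.* Substitute $\theta^*_{ui}=\mu_u+\lambda_i-s_{ui}(y)$ into $r(X)$. Since $y$ is supported on users and items saturated in $X^*$,

$$r(X)=\mu^{\mathsf T}(d-X\mathbf 1)+\lambda^{\mathsf T}(c-X^{\mathsf T}\mathbf 1)+\sum_{e\in X\setminus X^*}s_e(y)-\sum_{e\in X^*\setminus X}s_e(y).$$

The first two terms are nonnegative. Slacks are nonpositive on $X^*$ and nonnegative elsewhere, which gives (5).

Summing over rounds gives $\mathcal R(T)\ge\sum_{e\notin X^*}m_e(T)s_e(y)$. Cauchy–Schwarz at a minimizer of (2) now gives (6). ∎

**Proof of Lemma 1.** We average shortest-path potentials in the residual graph of $X^*$.

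*The graph.* Take one node for each saturated user and each saturated item. Add a node $0$, with which all unsaturated users and items are identified. The arcs are as follows, with loops and parallel arcs allowed:

- an arc $u\to i$ of length $-\theta^*_{ui}$ for each $(u,i)\notin X^*$;
- an arc $i\to u$ of length $\theta^*_{ui}$ for each $(u,i)\in X^*$;
- arcs $u\to0$ and $0\to i$ of length zero for saturated $u$ and $i$.

Every saturated user has an incoming arc from an item, and every saturated item has an outgoing arc to a user. The graph is therefore strongly connected.

Every simple directed cycle contains an arc that represents a pair. Toggle all pairs of the cycle in $X^*$. The load of a saturated user or item does not increase, and the load of an unsaturated one increases by at most one. The result is a feasible $X\ne X^*$, and the cycle has length $r(X)$. Hence every nonempty closed walk has length at least $\Delta$, and the shortest-path distances $D(x,x')$ are finite.

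*Potentials.* Given a function $\phi$ on the nodes, the reduced length of an arc $x\to x'$ is its length plus $\phi(x)-\phi(x')$. Call $\phi$ feasible if all reduced lengths are nonnegative. A feasible $\phi$ defines a certificate through $\mu_u=\phi(u)-\phi(0)$ and $\lambda_i=\phi(0)-\phi(i)$. The arc of a pair $e$ then has reduced length $|s_e|$.

For each node $j$, both $D(j,\cdot)$ and $-D(\cdot,j)$ are feasible. Let $\phi_j$ be their average. These potentials have two properties.

(i) Every arc incident to $j$ has reduced length at least $\Delta/2$ under $\phi_j$. Indeed, under $D(j,\cdot)$ the reduced length of an arc entering $j$ is the length of a closed walk. The same holds for an arc leaving $j$ under $-D(\cdot,j)$.

(ii) Consider arcs $x\to j$ and $x\to j'$ with $j\ne j'$, of lengths $l$ and $l'$. The reduced length of the first under $\phi_{j'}$ and that of the second under $\phi_j$ sum to at least

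$$\tfrac12\big[l-D(x,j')+D(j,j')+l'-D(x,j)+D(j',j)\big]\ge\tfrac12\big[D(j,j')+D(j',j)\big]\ge\tfrac\Delta2.$$

The same conclusion holds for arcs $j\to x$ and $j'\to x$, using the potentials $D(j',\cdot)$ and $D(j,\cdot)$.

*Averaging.* Let $y^\circ$ be the certificate defined by

$$\phi=\frac12\phi_0+\frac1{2M}\sum_{j\in[M]}\phi_j,$$

where the sum runs over items, and $\phi_j=\phi_0$ if $j$ is unsaturated.

Fix a user, and consider either all of its pairs outside $X^*$ or all of its pairs inside $X^*$. By (i) and (ii), any $k$ of these pairs whose items are saturated have absolute slacks summing to at least

$$\frac1{2M}\cdot\frac\Delta2\cdot\Big(k+\binom k2\Big).$$

The $k$-th smallest of these absolute slacks is thus at least $(k+1)\Delta/(8M)$.

By (i), a pair whose item is unsaturated has absolute slack at least $\Delta/4$. This is at least $(k+1)\Delta/(8M)$ for every $k\le M$. Listing these pairs last, we find that the reciprocals sum to at most

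$$\frac{8M}\Delta\sum_{k=1}^M\frac1{k+1}\le\frac{8M\log(1+M)}\Delta.$$

Summing over users proves the lemma when $M\le N$. The definitions of $\mathcal X$ and $\mathcal Y$ are symmetric in users and items, which gives the other case. ∎

## B Proofs for Confidence Intervals

We collect the estimation failures in a single random variable:

$$v_t=\sum_e\big(|\widehat\theta_{t,e}-\theta^*_e|-w_{t,e}\big)^++\sum_{e\in X_t}\big(\widehat\theta_{t,e}-\theta^*_e-\xi_{t,e}\big)^+,\qquad Z=\sum_{t\ge1}v_t.\tag{7}$$

**Lemma 3.** *Under Assumption 1, $\mathbb EZ=\mathcal O(\eta NM)$.*

*Proof.* Each allocation is chosen before the rewards of its round are drawn. The successive observations of a fixed pair are therefore i.i.d. If there are only finitely many, we extend them with independent copies. Let $S_k$ be the sum of the first $k$ centered observations.

We use a peeling argument, as in [17]. For $x\ge1$, let $\zeta=1+1/x$ and cover $[1,t]$ by at most $1+2x\log t$ intervals $[\zeta^j,\zeta^{j+1})$. By the sub-Gaussian maximal inequality, the probability that $|S_k|>\eta\sqrt{2kx}$ for some $k$ in a given interval is at most $2\exp(-x/\zeta)\le2\exp(1-x)$. Hence $Y_t=\max_{k\le t}|S_k|/\sqrt k$ satisfies

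$$\mathbb P\big(Y_t>\eta\sqrt{2x}\big)\le2(1+2x\log t)\exp(1-x).$$

Integrating over $x\ge\ell_t+4\log\ell_t$ gives

$$\mathbb E\big(Y_t-\sqrt{\beta_t}\big)^+=\mathcal O\Big(\frac{\eta}{NMt\,\ell_t^2}\Big).$$

The term of this pair in the first sum of (7) is at most $(Y_t-\sqrt{\beta_t})^+$. Over all pairs and rounds, these terms contribute $\mathcal O(\eta)$.

In the second sum, each pair contributes at most one term for each count $k$. Its expectation is at most

$$\int_{2\eta\sqrt{\log k/k}}^\infty\exp\Big(-\frac{kz^2}{2\eta^2}\Big)dz=\mathcal O(\eta k^{-5/2}).$$

Summing over $k$ and over pairs completes the proof. ∎

## C Proofs for Instability Bounds

Let $\alpha_t=\gamma_t/(2+\gamma_t)\in[\gamma_t/3,\,1/3]$, and define

$$\rho_{t,e}=(1+\gamma_t)w_{t,e}+\xi_{t,e},\qquad \Gamma_t=\max_{X\in\mathcal X}\langle X-X_t,\widetilde\Theta_t\rangle.$$

Since $n_{t,e}\le t$, we have $\xi_{t,e}\le\sqrt2\,w_{t,e}$, so $\rho_{t,e}\le4w_{t,e}$. For $e\in X_t$, we also have $\rho_{t,e}=U_{t,e}-\widetilde\theta_{t,e}$.

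**Lemma 4.** *In every round,*

$$I_t\le\Gamma_t+v_t,\qquad \Gamma_t\le\sum_{e\in X_t}\rho_{t,e},\tag{8}$$

$$r_t\le\sum_{e\in X_t\setminus X^*}\Big[(1+\gamma_t)w_{t,e}+\min\big\{w_{t,e},|\widehat\theta_{t,e}-\theta^*_e|\big\}\Big]+v_t.\tag{9}$$

*Under Assumption 2, we also have*

$$\Gamma_t\le\alpha_tr_t+\sum_{e\in X_t\setminus X^*}\rho_{t,e}+Q_t+v_t,\quad\text{where }\ Q_t=\sum_{e\in X_t\cap X^*}\big(\rho_{t,e}-\alpha_t|s_e(y^\circ)|\big)^+.\tag{10}$$

*Proof.* The instability $I(X_t,\lambda_t;\Theta)$ is the maximum of

$$\langle X-X_t,\Theta\rangle+\lambda_t^{\mathsf T}(c-X^{\mathsf T}\mathbf 1)$$

over zero-one matrices $X$ with $X\mathbf 1\le d$. At $\Theta=\widetilde\Theta_t$ it equals $\Gamma_t$, by (1). Replacing $\widetilde\Theta_t$ by $\Theta^*$ raises it by at most

$$\sum_{e\notin X_t}(\theta^*_e-\widetilde\theta_{t,e})^++\sum_{e\in X_t}(\widetilde\theta_{t,e}-\theta^*_e)^+\le v_t.$$

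Moreover, $\widetilde\Theta_t\le U_t$ entrywise and $X_t$ is optimal for $U_t$. Hence $\Gamma_t\le\langle X_t,U_t-\widetilde\Theta_t\rangle$. This proves (8).

Let $\overline\Theta$ be obtained by moving each $\theta^*_e$ to the nearest point of $[\widehat\theta_{t,e}-w_{t,e},\ \widehat\theta_{t,e}+w_{t,e}]$. The total movement is at most $v_t$, and $\overline\Theta\le U_t$. Therefore

$$r_t\le\langle X^*-X_t,\overline\Theta-U_t\rangle+v_t\le\sum_{e\in X_t\setminus X^*}(U_{t,e}-\overline\theta_e)+v_t,$$

which gives (9).

Finally, let $V=(1-\alpha_t)U_t+\alpha_t\overline\Theta$. Since $(1-\alpha_t)(1+\gamma_t)-\alpha_t=1$, we have

$$\widehat\theta_{t,e}+w_{t,e}\le V_e\le U_{t,e}.$$

For any $X\in\mathcal X$, the optimality of $X_t$ for $U_t$ then gives

$$\langle X-X_t,\widetilde\Theta_t\rangle\le\langle X-X_t,V\rangle+\sum_{e\in X_t\setminus X}\rho_{t,e}\le\alpha_t\big(r_t-r(X)\big)+v_t+\sum_{e\in X_t\setminus X}\rho_{t,e}.$$

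By (5), $r(X)$ is at least the sum of $|s_e(y^\circ)|$ over $e\in(X_t\cap X^*)\setminus X$. This proves (10). ∎

### C.1 Proof of Theorem 1

We repeatedly use $\sum_{k\le m}k^{-1/2}\le2\sqrt m$. By (8) and Cauchy–Schwarz,

$$\mathcal I(T)\le8\sqrt{\beta_T}\sum_e\sqrt{m_e(T)}+Z\le8\sqrt{\beta_TKNMT}+Z.$$

If $I_t>\epsilon$ for some $t\le T$, then either $v_t>\epsilon/2$ or some $e\in X_t$ has $n_{t,e}\le64K^2\beta_T/\epsilon^2$. There are at most $2Z/\epsilon+64NMK^2\beta_T/\epsilon^2$ such rounds. By Lemma 3, the algorithm is consistent.

Now suppose that Assumption 2 holds, and define

$$A_T=\sum_{e\notin X^*}\sum_{k=1}^{m_e(T)}k^{-1/2},\qquad W_T=\sum_{t\le T}\sum_{e\in X_t\setminus X^*}w_{t,e}=\sum_{t\le T}\sqrt{\beta_t}\,(A_t-A_{t-1}).$$

By (6), $A_T\le2\sqrt{H\mathcal R(T)}$, and so $W_T\le2\sqrt{\beta_TH\mathcal R(T)}$. Summing (9) gives

$$\mathcal R(T)\le3W_T+Z\le\tfrac12\mathcal R(T)+18\beta_TH+Z.$$

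It follows that

$$\mathcal R(T)\le36\beta_TH+2Z,\qquad W_T\le6\beta_TH+\tfrac16\mathcal R(T)\le12\beta_TH+\tfrac13Z.\tag{11}$$

A pair $e\in X^*$ contributes to $\sum_{t\le T}Q_t$ at most

$$\sum_{k\ge1}\Big(4\sqrt{\beta_T/k}-\alpha_T|s_e(y^\circ)|\Big)^+\le\max_{m\ge0}\Big\{8\sqrt{\beta_Tm}-m\alpha_T|s_e(y^\circ)|\Big\}=\frac{16\beta_T}{\alpha_T|s_e(y^\circ)|}.$$

Lemma 1 then gives $\sum_{t\le T}Q_t\le48\beta_T\overline H/\gamma_T$. Combining (8), (10) and (11),

$$\mathcal I(T)\le\tfrac13\mathcal R(T)+4W_T+\sum_{t\le T}Q_t+2Z\le60\beta_TH+\sum_{t\le T}Q_t+4Z.\tag{12}$$

Taking expectations and applying Lemma 3 proves the theorem. ∎

### C.2 Proof of Theorem 2

In this proof, constants may depend on the instance.

*Step 1: The optimal pairs contribute a bounded amount.* By (11), at most $(36\beta_tH+2Z)/\Delta$ of the first $t$ rounds use an allocation other than $X^*$. So there is a deterministic $t_0$ such that $n_{t,e}\ge t/2$ for all $e\in X^*$ and all $t\ge t_1:=t_0+\lceil8Z/\Delta\rceil$.

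For these rounds and pairs, $\rho_{t,e}\le4\sqrt{2\beta_t/t}$, while $\alpha_t\ge t^{-1/3}/3$. Increasing $t_0$ if necessary, we obtain $Q_t=0$ for $t\ge t_1$. Hence

$$\sum_tQ_t\le8NM\sqrt{\beta_{t_1}t_1}=\mathcal O(1+Z).$$

By (12), $\mathcal I(T)/\beta_T$ is bounded by a single integrable random variable. It therefore suffices to prove almost sure convergence.

Fix a sample path on which $Z<\infty$ and the strong law of large numbers holds for every pair. On this path, $\mathcal R(T)$, $W_T$ and all $m_e(T)$ with $e\notin X^*$ are $\mathcal O(\beta_T)$.

*Step 2: Exploration never falls behind.* We claim that

$$\liminf_{t\to\infty}\frac{A_t}{\sqrt{\beta_t}}\ge2H.\tag{13}$$

Consider the rounds with $X_t=X^*$. In each of them, $X^*$ has a certificate $y_t$ under $U_t$. On $X^*$ we have $U_{t,e}\to\theta^*_e$, so the vectors $y_t$ are bounded.

For $e\notin X^*$, the certificate gives $U_{t,e}\le\theta^*_e+s_e(y_t)$, so $U_{t,e}$ is bounded above in these rounds. Since $\beta_t\to\infty$, this forces $n_{t,e}\to\infty$. Thus $\widehat\theta_{t,e}\to\theta^*_e$, and

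$$0<w_{t,e}\le s_e(y_t)+o(1).$$

Every limit point of $y_t$ therefore lies in $\mathcal Y$. Passing to convergent subsequences, we obtain along these rounds

$$\liminf\sum_{e\notin X^*}\sqrt{\frac{n_{t,e}}{\beta_t}}=\liminf\sum_{e\notin X^*}\frac1{w_{t,e}}\ge H.$$

For all large $t$, one of these rounds, say $t'$, lies in $[t/2,t]$. We have $A_t\ge2\sum_{e\notin X^*}(\sqrt{n_{t',e}}-1)$ and $\beta_{t'}/\beta_t\to1$. This proves (13).

*Step 3: Exploration never runs ahead.* We sum by parts and use (6), (13) and $\beta_{t+1}/\beta_t\to1$:

$$W_T=\sqrt{\beta_T}A_T-\sum_{t<T}A_t\big(\sqrt{\beta_{t+1}}-\sqrt{\beta_t}\big)\le2\sqrt{\beta_TH\mathcal R(T)}-\beta_TH+o(\beta_T).\tag{14}$$

A pair $e\notin X^*$ is allocated $\mathcal O(\beta_T)$ times. Both its estimation error and $\xi_{t,e}$ tend to zero as its count grows, so their sums over these allocations are $o(\beta_T)$. Since $\gamma_t\to0$, inequality (9) now gives

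$$\mathcal R(T)\le W_T+o(\beta_T).$$

Together with (14), this yields

$$\big(\sqrt{\mathcal R(T)}-\sqrt{\beta_TH}\big)^2=o(\beta_T).$$

Thus $\mathcal R(T)=\beta_TH+o(\beta_T)$. Substituting into (14) gives $W_T\le\beta_TH+o(\beta_T)$.

*Step 4: Prices add no leading-order cost.* Since $\alpha_t\to0$, we have $\sum_{t\le T}\alpha_tr_t=o(\beta_T)$. By (8), (10) and the preceding steps,

$$\mathcal R(T)\le\mathcal I(T)\le W_T+o(\beta_T)\le\beta_TH+o(\beta_T).$$

The theorem follows because $\beta_T/\log T\to2\eta^2$. ∎

## D Proof of the Lower Bound

We prove Theorem 3. We may assume that $H>0$. Fix $\epsilon\in(0,1)$, and measure distances between price vectors in the maximum norm.

*Step 1: The policy favors some equilibrium.* Let

$$\Lambda=\{\lambda\ge0:I(X^*,\lambda;\Theta^*)=0\}.$$

It is nonempty by (1). Given $\lambda\in\Lambda$, set $\mu_u=\min_{i:(u,i)\in X^*}(\theta^*_{ui}-\lambda_i)$ if $u$ is saturated, and $\mu_u=0$ otherwise. At these prices, no user wishes to add, drop or exchange an item, and unsold capacity has price zero. Hence $(\mu,\lambda)\in\mathcal Y$. In particular, $\Lambda$ is compact.

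The function $I(X^*,\cdot\,;\Theta^*)$ is convex and continuous. It is therefore at least some $\kappa>0$ at all points whose distance from $\Lambda$ is at least $\epsilon$.

Choose an $\epsilon$-net $\lambda^1,\dots,\lambda^J$ of $\Lambda$, with associated certificates $y^j=(\mu^j,\lambda^j)$. Any round with $I_t<\min\{\kappa,\Delta\}$ has $X_t=X^*$ and prices within $2\epsilon$ of a net point.

Let $E_j$ be the event that at least $T/(2J)$ of the first $T$ rounds have $X_t=X^*$ and $\|\lambda_t-\lambda^j\|_\infty\le2\epsilon$. By consistency, $\mathbb P(\bigcup_jE_j)\to1$.

*Step 2: The favored equilibrium must be tested on every pair.* Fix $j$ and $e=(u,i)\notin X^*$, and put $\delta=s_e(y^j)+6\epsilon$. Let $\mathbb P'$ be the law when $\theta^*_e$ is increased by $\delta$ and all other means are unchanged.

Consider a round counted in $E_j$, and evaluate it under the new means. User $u$ would get surplus at least $\mu^j_u+4\epsilon$ from item $i$. Either $u$ holds an item with surplus at most $\mu^j_u+2\epsilon$, or $u$ is unsaturated and $\mu^j_u=0$. In both cases the instability is at least $2\epsilon$. Consistency and Markov's inequality give $\mathbb P'(E_j)=o(T^{a-1})$ for every $a>0$.

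Let $m=(1-\epsilon)2\eta^2\log T/\delta^2$. After $k$ observations of $e$, the log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ is

$$L_k=\frac{k\delta^2}{2\eta^2}-\frac{\delta S_k}{\eta^2},$$

where $S_k$ is the sum of these observations centered at $\theta^*_e$. By Kolmogorov's inequality, $\max_{k\le m}L_k\le(1-\epsilon/2)\log T$ with $\mathbb P$-probability tending to one. Changing measure on this event gives

$$\mathbb P\big(E_j\cap\{n_{T+1,e}\le m\}\big)\le o(1)+T^{1-\epsilon/2}\,\mathbb P'(E_j)=o(1).$$

*Step 3: The cost of these tests.* There are finitely many choices of $j$ and $e$. With probability tending to one, some $j$ therefore satisfies

$$n_{T+1,e}>\frac{(1-\epsilon)\,2\eta^2\log T}{(s_e(y^j)+6\epsilon)^2}\qquad\text{for all }e\notin X^*.$$

Let $H_\epsilon=\min_{y\in\mathcal Y}\sum_{e\notin X^*}(s_e(y)+6\epsilon)^{-1}$. Applying (6) on this event gives

$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal R(T)}{\log T}\ge(1-\epsilon)\,2\eta^2\,\frac{H_\epsilon^2}{H}.$$

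Since $\mathcal Y$ is compact, $H_\epsilon\to H$ as $\epsilon\to0$. This proves the theorem. ∎

## E Proofs for Two-Sided Matching

We prove Theorem 4. Taking $S$ to be the set of all agents shows that Subset Instability is at least the welfare loss.

*Upper bounds.* Replace the second sum in (7) by

$$\sum_{e\in X_t}\Big[(\widehat a_{t,e}-a_e-\xi_{t,e}/2)^++(\widehat b_{t,e}-b_e-\xi_{t,e}/2)^+\Big].$$

At count $k$ we have $\xi_{t,e}/2=\sqrt{2\log k/k}$, so each term has expectation $\mathcal O(k^{-3/2})$. Lemma 3 therefore still holds. Apart from $I_t\ge r_t$, Appendix C uses the definition of instability only through the inequality $I_t\le\Gamma_t+v_t$. We now verify it.

Let $y_i=\lambda_{t,i}$ and $y_u=\max_i(\widetilde\theta_{t,ui}-\lambda_{t,i})^+$. For each $e=(u,i)\in X_t$, define the planned payoffs

$$\widetilde q_i=\lambda_{t,i},\qquad\widetilde q_u=\widetilde\theta_{t,e}-\lambda_{t,i},$$

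and let $\widetilde q$ vanish on unmatched agents. Then $y\ge\widetilde q$, and the entries of $y-\widetilde q$ sum to $\Gamma_t$ by (1). By (3), the true payoffs of a matched pair are

$$q_u=\widetilde q_u+(a_e-\widehat a_{t,e}+\xi_{t,e}/2),\qquad q_i=\widetilde q_i+(b_e-\widehat b_{t,e}+\xi_{t,e}/2).$$

Consider a set $S$ and a matching $X'$ within it. Removing a pair of $X'\cap X_t$, together with its two agents, does not change the gain of $S$. We may thus assume that $X'\cap X_t=\emptyset$. Since $\widetilde\theta_{t,ui}\le y_u+y_i$ and $y\ge0$,

$$\langle X',\Theta^*\rangle-\sum_{x\in S}q_x\le\sum_{x\in S}(y_x-\widetilde q_x)+v_t\le\Gamma_t+v_t.$$

Theorems 1 and 2 follow. If utilities lie in $[-1,1]$, each initialization round with zero payments costs at most $2n$. This gives the stated finite-time bound.

*Lower bounds.* We repeat Appendix D with the payments on $X^*$ in place of prices. Subset Instability is convex and continuous in these payments. It vanishes exactly when all payoffs are nonnegative and $q_u+q_i\ge\theta^*_{ui}$ for all pairs. Such payments exist by duality for the assignment problem. Their payoff vectors lie in $\mathcal Y$, so they form a compact set, and we use these vectors as the certificates $y^j$.

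In Step 2, increase both $a_e$ and $b_e$ by $\delta/2$. The log-likelihood ratio is again $L_k$, for the summed observations with $\eta^2=2$. Payoffs under $X^*$ do not change. In every round counted in $E_j$, the set $S=\{u,i\}$ gains at least $2\epsilon$. The rest of the proof is unchanged.

If all utilities of the instance lie in $(-1/3,1/3)$, then all entries of $y^j$ are below $2/3$. The modified utilities equal

$$\pm\frac{a_e-b_e}2+\frac{y^j_u+y^j_i}2+3\epsilon,$$

and they lie in $[-1,1]$ for small $\epsilon$. For such an instance, the lower bound needs consistency only on markets with utilities in $[-1,1]$.

Finally, take the hardest market of Section 4 with $N=M=n/2$ and $a_e=b_e=\theta^*_e/2$. For $\Delta\le1/2$, its utilities lie in $[0,1/4]$. By (4),

$$4H\ge\frac{n^2\log(1+n/2)}{8\Delta},$$

which completes the proof. ∎
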